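# Polynomial-Time Online Filtering without Filter Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kalman filter has a cost per round that is polynomial in the state dimension $d$, however long the model remembers its past. Beyond Gaussian models, time-uniform guarantees for Monte Carlo filters rely on forgetting, and most of them also degrade exponentially in $d$. We remove both restrictions for linear dynamics with log-concave noise and likelihoods whose curvature is within a factor $\kappa$ of that of a Gaussian model. Random walks, static parameters and unobserved directions are all allowed. Our filter makes $\tilde O(\kappa^2d^{3/2}/\epsilon^2)$ gradient evaluations per round, with only polylogarithmic dependence on the horizon $T$. Its expected total variation error is at most $\epsilon$ on average over the rounds, and in every round if the model is stationary. The proof combines a reduction from online filtering to offline smoothing, valid for every state-space model, with a nearly linear-time smoother. We also show that worst-case observation sequences require $\Omega(T^2)$ evaluations in total, so an assumption on the data is unavoidable.

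## 1 INTRODUCTION

Filtering is the problem of tracking the posterior of a hidden, changing state as observations arrive. It underlies Bayesian online learning with drifting parameters, skill rating, neural decoding and data assimilation. The Kalman filter solves it exactly for linear-Gaussian models. Once the noise or the likelihood is non-Gaussian, the posterior generally has no finite description and has to be sampled.

Sampling methods face two obstacles. The first is dimension: the weights of a particle filter can collapse unless the number of particles is exponential in $d$ (Bengtsson et al., 2008). The second is memory. Errors are kept from accumulating by assuming *filter stability*, meaning that the posterior forgets the distant past. A static parameter already breaks the usual forgetting conditions, which is why online Bayesian parameter learning in state-space models has remained a challenge (Kantas et al., 2015).

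For log-concave models, gradient-based sampling overcomes the first obstacle, but it acts on the whole hidden path, so its cost per round grows with time. Neither obvious shortcut works when the state evolves on several time scales. Updating only a recent window freezes the slow components. Resampling only occasionally loses the fast ones. This leaves a basic question: *can a non-Gaussian model be filtered at a cost per round that is polynomial in $d$ and nearly independent of time, with no stability assumption?*

**Our Contribution**

We answer yes for log-concave models with bounded relative curvature, when the data come from the model.

1. In *every* state-space model, online filtering reduces to offline smoothing. The overhead is $O(H\log^3T/\epsilon^2)$, where $H$ is the information that one state carries about all future observations (Theorem 3). In our models $H=\tilde O(d)$, even if nothing is ever forgotten.
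2. The posterior of a path of length $L$ can be sampled with $\tilde O(L\kappa^2\sqrt d)$ evaluations. This holds for every observation sequence, however badly the path posterior is conditioned (Theorem 2).
3. Together these give an online filter with $\tilde O(\kappa^2d^{3/2}/\epsilon^2)$ evaluations in each round (Theorem 4). Logistic and Poisson observations with linear predictors of bounded variance cost an extra subpolynomial factor (Theorem 5).
4. On worst-case observations, every algorithm needs $\Omega(T)$ evaluations per round, already for $d=1$ and $\kappa=3$ (Theorem 6).

To our knowledge, no earlier filter for these models is both polynomial in $d$ and polylogarithmic in $T$ without a forgetting assumption.

## 2 RELATED WORKS

**Monte Carlo Filtering** has time-uniform error bounds under mixing conditions (Del Moral and Guionnet, 2001). For ergodic models, van Handel (2009) proved consistency, without a rate, in expected time-averaged error. We use the same type of criterion. In high dimensions, Rebeschini and van Handel (2015) obtained dimension-free local errors for weakly interacting, mixing systems. Beskos et al. (2014) controlled the dimension by tempering in structured models, and noted that the resulting algorithm is not online. Fixed-lag methods are online, but depend on forgetting (Doucet et al., 2006; Ruzayqat et al., 2022). SMC² handles static parameters at a cost per round that grows with time (Chopin et al., 2013).

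The closest algorithmic idea is decayed MCMC (Marthi et al., 2002), which revisits old states less often than recent ones and is analyzed under a mixing condition. We replace mixing by an information bound. Its chain-rule argument is the one Sharan et al. (2018) used to show that a short window suffices to *predict observations*. A short window does not suffice to recover the posterior of the state, so we apply the argument at every time scale. Our scheduling follows the background rebuilding of dynamic data structures (Bentley and Saxe, 1980; Overmars and van Leeuwen, 1981).

**Log-Concave Sampling** has been used in filtering through Langevin and Hamiltonian moves (Septier and Peters, 2016). Whiteley (2021) proved dimension-free contraction estimates for exact filters with log-concave likelihoods. Lee et al. (2019) achieved polylogarithmic cost per round for a *static* parameter, assuming that the posterior variance decays like $1/t$ and that the mode moves slowly. Both conditions fail for a moving state.

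For smoothing, banded preconditioning makes each iteration linear in the path length (Ahmadian et al., 2011). General-purpose iteration bounds still grow with the path dimension. For example, the sampler of Altschuler and Chewi (2024) gives a total of order $L^{3/2}$. The subpolynomial query bound of OpenAI (2026) leaves the computation between queries unrestricted. We instead use the Gibbs contraction theorem of Ascolani et al. (2024) in a multiscale basis. Such bases go back to nested dissection (George, 1973) and multigrid Monte Carlo (Goodman and Sokal, 1989), and have been used for diffusion bridges (Bierkens et al., 2021).

## 3 PROBLEM SETTING

A state-space model consists of a Markov chain $X_0,X_1,\dots,X_T$ and observations $Y_1,\dots,Y_T$, all taking values in Polish spaces. Here $T\ge2$ and $X_0=x_0$ is deterministic, so the law of $X_1$ is the prior. Given the states, the observations are independent, and the law of $Y_t$ depends only on $X_t$. The model may vary with $t$.

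In round $t$, the algorithm receives $Y_t$ and outputs a random point $\hat X_t$. Its error is
$$
\mathrm{err}_t=\mathbb E\;\mathrm{TV}\Big(\mathrm{Law}(\hat X_t\mid Y_{1:t}),\ \mathrm{Law}(X_t\mid Y_{1:t})\Big),
$$
where the expectation is over observations drawn from the model. Averaging $n$ independent runs estimates the posterior mean of any $[0,1]$-valued function with expected error at most $\mathrm{err}_t+1/(2\sqrt n)$. The algorithm may store past observations, and we count operations in exact real arithmetic.

Our filter calls an offline routine with the following specification.

**Definition 1 (Smoother).** A $(\delta,c)$-smoother is a randomized procedure $\mathrm{Smooth}(u,x,s)$, defined for $0\le u<s\le T$. It reads $Y_{u+1:s}$ and returns a path on the times $u,\dots,s$ starting from $x$, at cost at most $c(s-u)$. When $(x,Y)=(X_u,Y)$ is drawn from the model, the expected TV distance between its output law and $\mathrm{Law}(X_{u:s}\mid X_u,Y_{1:s})$ is at most $\delta$.

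Fix an integer $M\ge2$ and let $J=\lceil\log_2T\rceil$. A dyadic interval of level $j\in\{1,\dots,J\}$ is $D=[a,a+2^j)$, where $a\in[0,T]$ is a multiple of $2^j$. Its parent $D^+$ is the interval of level $j+1$ that contains it. We assign to $D$ an *anchor time* and a *data cutoff*:
$$
u_D=\max\{a-M2^j,\,0\},\qquad s_D=a-2^j .
$$
The *anchor* $Z_D$ is a sample of the state at time $u_D$, shared by all rounds in $D$. If $u_D=0$, which always holds at level $J$, we set $Z_D=x_0$. Otherwise *job $D$* runs $\mathrm{Smooth}(u_{D^+},Z_{D^+},s_D)$ with fresh randomness and sets $Z_D$ to the returned state at time $u_D$.

> **Algorithm 1** The anchor filter.
>
> **Input** Horizon $T$, integer $M$, and a $(\delta,c)$-smoother.
>
> For $t=1,\dots,T$:
> 1. Receive $Y_t$.
> 2. For each level $j$: if a job $D$ of that level has $s_D\le t<s_D+2^{j-1}$, advance it by $4Mc$ units of work.
> 3. Let $D$ be the level-1 interval containing $t$, and run $\mathrm{Smooth}(u_D,Z_D,t)$.
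> 4. **Output** the returned state at time $t$ as $\hat X_t$.

A state of age about $M2^j$ is thus redrawn once every $2^j$ rounds, and all levels have the same cost per round.

## 4 POSTERIOR ANALYSIS

Two questions determine the performance of Algorithm 1: how quickly an old anchor goes out of date, and how cheaply it can be redrawn. We study them for the following class of models.

**Assumption 1 (Assumption on the dynamics).** The states lie in $\mathbb R^d$, $X_0=0$, and
$$X_t=A_tX_{t-1}+G_tW_t .$$
The noises $W_t\in\mathbb R^d$ are independent, with densities proportional to $e^{-V_t}$, where $V_t\in C^2$ and $\mathbf I\preceq\nabla^2V_t\preceq\kappa\mathbf I$.

**Assumption 2 (Assumption on the likelihood).** Given $X_t=x$, the observation has a positive density $g_t(y\mid x)$. For every $y$, the function $f_t(x)=-\log g_t(y\mid x)$ is $C^2$ and satisfies
$$B_t\preceq\nabla^2f_t(x)\preceq\kappa B_t\qquad\text{for all }x,$$
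where $B_t\succeq0$ may depend on $y$.

**Assumption 3 (Assumption on the scale).** For some $\Lambda\ge\max\{2,d,\kappa\}$ and all $s<t\le T$, the quantities $\|A_t\cdots A_{s+1}\|$, $\|G_t\|$, $\kappa\|B_t\|$ and $\mathbb E\|W_t\|^2$ are at most $\Lambda$.

The algorithm knows $\kappa$ and $\Lambda$, and receives $A_t,G_t,B_t$ in round $t$. An *evaluation* returns the gradient of one $V_t$ or $f_t$ at one point, together with its value up to a fixed additive constant. Unless stated otherwise, $\tilde O$ hides powers of $\log(T\Lambda/\epsilon)$.

The case $\kappa=1$ is the Kalman model. The matrices $G_t$ and $B_t$ may be singular or zero, so a coordinate may be static and an observation may have rank one. Covariates can be included in $Y_t$. Only $\log\Lambda$ enters our bounds, so random walks, polynomial trends and seasonal components are covered. We assume no contraction, observability or controllability.

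### 4.1 Information Analysis

Write $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. For integers $\lambda\ge1$, define
$$
H=\max_{0\le v<T}I(X_v;Y_{v+1:T}),\qquad \eta_r(\lambda)=I(X_{r-\lambda};Y_r\mid Y_{1:r-1}),
$$
with $\eta_r(\lambda)=0$ for $r\le\lambda$. The second quantity is the expected KL divergence by which $Y_r$ changes the posterior of a state that is $\lambda$ rounds old. We call the model *stationary* if the process $(X_t,Y_t)_{t\ge1}$ is stationary. It need not be ergodic.

**Theorem 1 (Information budget).**

(a) *In every state-space model, $\frac1T\sum_{r=1}^T\eta_r(\lambda)\le H/\lambda$.*

(b) *In a stationary model, $\eta_r(\lambda)\le H/\lambda$ for every $r\le T$.*

(c) *Under Assumptions 1–3, $H\le5d\log(T\Lambda)$.*

Filter stability says that an old state has little effect on the present one. Theorem 1 says that *one new observation* has little effect on the posterior of an old state. The second statement can hold when the first fails completely. A static parameter is never forgotten, yet the $t$th observation typically moves its posterior by only $O(d/t)$ in KL divergence. The proof is in Appendix B.

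### 4.2 Multiscale Sampling Analysis

Fix a window $(u,s]$ of length $L=s-u$. Given $X_u=x$ and the observations, the noise vector $w=(w_{u+1},\dots,w_s)$ has density proportional to $e^{-\Phi}$, where
$$
\Phi(w)=\sum_{r=u+1}^s\big[V_r(w_r)+f_r(x_r)\big],\qquad x_u=x,\quad x_r=A_rx_{r-1}+G_rw_r . \tag{1}
$$
Let $x^0_r$ be the states generated by $w$ from $x^0_u=0$, and define the quadratic form
$$Q(w)=\sum_{r=u+1}^s\big[\|w_r\|^2+\langle x_r^0,B_rx_r^0\rangle\big].$$
Assumptions 1 and 2 give $Q\preceq\nabla^2\Phi\preceq\kappa Q$. In any $Q$-orthonormal basis, $\Phi$ therefore has condition number at most $\kappa$.

In a generic such basis, changing one coordinate changes the entire path. We construct a basis with at most $2L$ blocks, each of dimension at most $d$, in which a block changes the noises and states on one segment only. The lengths of these segments sum to $O(L\log 2L)$, so a pass over all blocks costs nearly linear time.

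> **Algorithm 2** The multiscale smoother.
>
> **Input** Window $(u,s]$ and initial state $x$.
> 1. Compute the blocks of Lemma 2, with their $Q$-orthonormal bases.
> 2. Initialize all coordinates as independent standard Gaussians.
> 3. Repeat $N$ times: choose a block uniformly at random, and redraw it from its conditional law using gradient descent followed by the sampler of Proposition 3.
>
> **Output** The path $x_{u:s}$ determined by the final coordinates.

**Theorem 2 (Nearly linear-time smoothing).** *Suppose Assumptions 1 and 2 hold. Fix any $x$, any observations, $\delta\in(0,1/2)$ and $R\ge1$. With the parameters given in Appendix C, Algorithm 2 uses at most*
$$
\tilde O\big(L\kappa^2\sqrt d\big)\ \text{evaluations}\quad\text{and}\quad\tilde O\big(L\kappa^2d^3\big)\ \text{arithmetic operations},
$$
*where $\tilde O$ hides powers of $\log(Ld\kappa R/\delta)$. If $\|\nabla\Phi(0)\|\le R$, its output is within TV distance $\delta$ of the posterior of the path.*

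One factor $\kappa$ counts the visits to each block, and the factor $\kappa\sqrt d$ is the cost of a visit. The condition number of $Q$, which can be of order $L^2$ even for a scalar random walk, has no polynomial effect on the cost.

## 5 ERROR ANALYSIS

We now bound the error of Algorithm 1. The output in round $t$ comes from a chain of $J$ conditional draws, running from the oldest anchor to the present. With an exact smoother, this chain would be exact if every draw used all of $Y_{1:t}$. The draw at level $j$ misses fewer than $2^{j+1}$ observations, and it concerns a state at least $(M-1)2^j$ rounds older than each of them. By Theorem 1, it therefore misses about $H/M$ nats, whatever the level.

### 5.1 Errors for General State-Space Models

**Theorem 3 (Filtering reduces to smoothing).** *In any state-space model with a $(\delta,c)$-smoother, Algorithm 1 spends at most $4MJc$ on smoothing in each round, and*
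$$
\frac1T\sum_{t=1}^T\mathrm{err}_t\le J\left(\sqrt{\frac{H}{M-1}}+\delta\right).
$$
*If the model is stationary, the same bound holds for each $\mathrm{err}_t$ separately.*

The first term is the price of stale anchors, and the second is the error of the smoother. Convexity plays no role here. For example, a dynamic Bayesian network on $d$ binary variables always has $H\le d\log2$, so any nearly linear-time smoother for it yields an efficient online filter. The proof is in Appendix D.1.

### 5.2 Errors for Log-Concave Models

Combining the three theorems above gives our main result.

**Theorem 4 (Online filtering without stability).** *Suppose Assumptions 1–3 hold, and let $\epsilon\in(0,1/2)$. Run Algorithm 1 with Algorithm 2 as its smoother and with $M=1+\lceil20J^2d\log(T\Lambda)/\epsilon^2\rceil$. Then every round uses at most*
$$
\tilde O\big(\kappa^2d^{3/2}/\epsilon^2\big)\ \text{evaluations}\quad\text{and}\quad\tilde O\big(\kappa^2d^4/\epsilon^2\big)\ \text{arithmetic operations},
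$$
*and $\frac1T\sum_{t\le T}\mathrm{err}_t\le\epsilon$. If the model is stationary, then $\max_{t\le T}\mathrm{err}_t\le\epsilon$.*

The cost bound is deterministic and holds in each round. The error is measured on the joint law of all $d$ coordinates. In particular, the theorem covers joint online inference for a dynamic state and static regression or drift coefficients.

Logistic and Poisson likelihoods violate Assumption 2, but only far from the origin. They can be handled by modifying the likelihood inside the smoother.

**Theorem 5 (Dynamic logistic and Poisson regression).** *Let the dynamics be as in Assumption 1, with standard Gaussian noises and with $A_t,G_t$ bounded as in Assumption 3. Let $Y_t$ consist of $p$ conditionally independent Bernoulli or Poisson responses with natural parameters $\langle b_{t,i},X_t\rangle$. Suppose the $b_{t,i}$ are deterministic, $\|b_{t,i}\|\le\Lambda$, and $\mathrm{Var}\langle b_{t,i},X_t\rangle\le\sigma^2$. Then the error guarantees of Theorem 4 can be achieved with*
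$$
\tilde O\big(d^{3/2}/\epsilon^2\big)\cdot\exp\Big(C_\sigma\sqrt{\log(Tp/\epsilon)}\Big)
$$
*evaluations per round, each taking $O(pd)$ time. The constant $C_\sigma$ depends only on $\sigma$.*

The error here is relative to the true, unmodified posterior. The variance condition restricts the size of the linear predictors, but not their correlation time. Both theorems are proved in Appendix D.2.

### 5.3 Errors for Worst-Case Observations

Theorem 2 holds for every observation sequence. Running it afresh in each round gives a filter with $\tilde O(T^2)$ evaluations in total, for fixed $d$ and $\kappa$. For worst-case data, this cannot be improved.

**Theorem 6 (Quadratic lower bound).** *There are a constant $c_0>0$, a fixed observation sequence, and a family of models satisfying Assumptions 1–3 with $d=1$ and $\kappa=\Lambda=3$, such that the following holds for all large $T$. Suppose a randomized algorithm accesses the likelihoods only through evaluations, and has time-averaged TV error at most $c_0$ on this sequence for every model in the family. Then on some model in the family it makes at least $c_0T^2$ evaluations in expectation.*

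On data drawn from any of these same models, Theorem 4 needs only $\tilde O(T)$ evaluations in total. The proof is in Appendix E.

## 6 CONCLUSIONS AND DISCUSSIONS

Efficient online filtering does not require a model to forget. It is enough that one state carries limited information about the future and that windows can be smoothed in nearly linear time. Both properties hold for log-concave models with bounded relative curvature.

The guarantees have limits. For nonstationary models they are averaged over time. They concern each output separately, and outputs in nearby rounds are dependent because they share anchors. They do not cover feedback from the outputs to the observations, as occurs in bandits and control. The algorithm also stores its past observations, and exponentially unstable dynamics make $\log\Lambda$ linear in $T$.

It remains open whether the dependence on $1/\epsilon$ can be made logarithmic, and whether sublinear memory is possible. A nearly linear-time smoother without the lower curvature bound would also be valuable, since Theorem 3 would turn it directly into a filter.

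---

# Supplementary Materials

## A PROOF OUTLINE

1. Bound the information that new observations carry about old states (Appendix B).
2. Construct a local $Q$-orthonormal basis and analyze the Gibbs sampler in it (Appendix C).
3. Split the filtering error across the anchor levels and apply step 1 (Appendix D.1).
4. Insert the smoother from step 2 (Appendix D.2).
5. Prove the lower bound for worst-case data (Appendix E).

Besides elementary information theory, we use three known results.

**Proposition 1 (Bakry and Émery, 1985; Otto and Villani, 2000).** *If $\pi\propto e^{-U}$ and $\nabla^2U\succeq\mathbf I$, then for every probability measure $\mu$,*
$$
\tfrac12W_2^2(\mu,\pi)\le\mathrm{KL}(\mu\|\pi)\le\tfrac12\,\mathbb E_\mu\big\|\nabla\log\tfrac{d\mu}{d\pi}\big\|^2 .
$$

**Proposition 2 (Ascolani et al., 2024).** *Let $\pi\propto e^{-U}$ with $\mathbf I\preceq\nabla^2U\preceq\kappa\mathbf I$, and partition the coordinates into $m$ blocks. Let $P$ be the kernel that redraws a uniformly chosen block from its conditional law. Then for every $\mu$,*
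$$\mathrm{KL}(\mu P\|\pi)\le\Big(1-\frac1{\kappa m}\Big)\mathrm{KL}(\mu\|\pi).$$

**Proposition 3 (Altschuler and Chewi, 2024).** *Let $F:\mathbb R^k\to\mathbb R$ satisfy $\mathbf I\preceq\nabla^2F\preceq\kappa\mathbf I$ and have a known minimizer. For $\tau\in(0,1/2)$, one can sample within TV distance $\tau$ of the law proportional to $e^{-F}$ using $\kappa\sqrt k\,\mathrm{polylog}(\kappa k/\tau)$ value and gradient queries, with $O(k)$ arithmetic operations per query.*

The query bound in that work holds with high probability. We stop the sampler when it reaches the bound and include the failure probability in $\tau$.

## B ANALYSIS OF THE INFORMATION BUDGET

For $u\le s\le t$, write $\iota(u,s,t)=I(X_u;Y_{s+1:t}\mid Y_{1:s})$. The chain rule gives
$$
\iota(u,s,t)=\sum_{r=s+1}^t\iota(u,r-1,r). \tag{2}
$$

**Lemma 1.** *For $u\le v\le s\le t$,*
$$
\iota(u,s,t)+I(X_v;Y_{s+1:t}\mid X_u,Y_{1:s})=\iota(v,s,t), \tag{3}
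$$
$$
\iota(v,s,t)\le I(X_v;Y_{s+1:t}\mid Y_{v+1:s}). \tag{4}
$$
*In particular, $\iota$ is nondecreasing in its first argument.*

*Proof.* Given $X_v$, the pair $(X_u,Y_{1:v})$ is independent of $Y_{v+1:t}$. Hence
$$I(X_u;Y_{s+1:t}\mid X_v,Y_{1:s})=0,\qquad I(Y_{1:v};Y_{s+1:t}\mid X_v,Y_{v+1:s})=0 .$$
Expanding $I(X_u,X_v;Y_{s+1:t}\mid Y_{1:s})$ in both orders and using the first identity gives (3). Expanding $I(X_v,Y_{1:v};Y_{s+1:t}\mid Y_{v+1:s})$ in both orders and using the second gives (4). ∎

**Proof of Theorem 1(a).** Let $v<T$ be a positive multiple of $\lambda$, and let $v'=\min\{v+\lambda,T\}$. Then
$$
\sum_{r=v+1}^{v'}\eta_r(\lambda)\overset{(i)}\le\sum_{r=v+1}^{v'}\iota(v,r-1,r)\overset{(ii)}=\iota(v,v,v')\overset{(iii)}\le H,
$$
where $(i)$ uses monotonicity and $r-\lambda\le v\le r-1$, $(ii)$ is (2), and $(iii)$ is (4) with $s=v$. There are at most $T/\lambda$ such values of $v$, and the terms with $r\le\lambda$ vanish. ∎

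**Proof of Theorem 1(b).** Let $r>\lambda$. For each $k\in\{1,\dots,\lambda\}$,
$$
\eta_r(\lambda)\overset{(i)}\le\iota(r-k,r-1,r)\overset{(ii)}\le I(X_{r-k};Y_r\mid Y_{r-k+1:r-1})\overset{(iii)}=I(X_1;Y_{k+1}\mid Y_{2:k}),
$$
where $(i)$ is monotonicity, $(ii)$ is (4), and $(iii)$ is stationarity. Summing over $k$ gives $\lambda\eta_r(\lambda)\le I(X_1;Y_{2:\lambda+1})\le H$. ∎

**Proof of Theorem 1(c).** Since $\nabla^2f_r\preceq\Lambda\mathbf I$, for every $y$ we have
$$f_r(x+h)+f_r(x-h)-2f_r(x)\le\Lambda\|h\|^2 .$$
Integrating against $g_r(y\mid x)$ turns the left side into a sum of two KL divergences. Both are nonnegative, so
$$\mathrm{KL}\big(g_r(\cdot\mid x)\,\|\,g_r(\cdot\mid x+h)\big)\le\Lambda\|h\|^2 .$$

Fix $v$, let $\mathcal O=(W_{v+1:T},Y_{v+1:T})$, and let $P_x$ be the law of $\mathcal O$ when the dynamics start from $X_v=x$. The noises have the same law for every $x$. With the noises fixed, replacing $x$ by $x'$ moves each later state by at most $\Lambda\|x-x'\|$. Therefore
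$$\mathrm{KL}(P_x\|P_{x'})\le\Gamma\|x-x'\|^2,\qquad\Gamma=T\Lambda^3 .$$

Let $X'=X_v+\xi/\sqrt\Gamma$, where $\xi$ is an independent standard Gaussian vector. Then
$$
\begin{aligned}
I(X_v;Y_{v+1:T})&\le I(X_v;X')+I(X_v;\mathcal O\mid X')\\
&\overset{(i)}\le\frac d2\log\Big(1+\frac{\Gamma\,\mathbb E\|X_v\|^2}{d}\Big)+\mathbb E\,\mathrm{KL}(P_{X_v}\|P_{X'}).
\end{aligned}\tag{5}
$$
In $(i)$, the first term is the capacity of the Gaussian channel. The second uses that a mutual information is at most the mean KL divergence to any reference law, here $P_{X'}$.

The last term of (5) is at most $d$. Assumption 3 and Minkowski's inequality give $\mathbb E\|X_v\|^2\le T^2\Lambda^5$. Thus $H\le\frac d2\log(1+T^3\Lambda^8)+d\le5d\log(T\Lambda)$. ∎

## C ANALYSIS OF THE MULTISCALE SMOOTHER

### C.1 Construction of the Basis

We say that $w\in\mathbb R^{Ld}$ is *supported* on a segment $S\subseteq(u,s]$ if $w_r=0$ and $x_r^0=0$ for all $r\notin S$.

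**Lemma 2.** *The space $\mathbb R^{Ld}$ is a $Q$-orthogonal sum of at most $2L$ subspaces of dimension at most $d$. Each is supported on a segment, and the lengths of these segments sum to at most $L(\lceil\log_2L\rceil+2)$. One can compute $Q$-orthonormal bases of the subspaces, with their state trajectories, in $O(Ld^3\log 2L)$ operations.*

*Proof.* Halve $(u,s]$ recursively, as evenly as possible, until single time points remain. This gives a binary tree of $2L-1$ segments and depth $\lceil\log_2L\rceil$.

For a segment $S=(a,b]$, let $\mathcal T_S$ be the linear space of trajectories $h=(x_{a:b},w_{a+1:b})$ that obey $x_r=A_rx_{r-1}+G_rw_r$. Give it the bilinear form
$$
Q_S(h,h')=\sum_{r\in S}\big[\langle w_r,w_r'\rangle+\langle x_r,B_rx_r'\rangle\big].
$$
This form is positive definite on the trajectories with $x_a=0$. Let $\mathcal E_S$ consist of the trajectories with $x_a=x_b=0$. They extend by zero to the whole window, and the extensions are supported on $S$.

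If $S$ has children $S'=(a,e]$ and $S''=(e,b]$, let
$$\mathcal F_S=\mathcal E_{S'}\oplus\mathcal E_{S''}=\{h\in\mathcal T_S:x_a=x_e=x_b=0\}.$$
The two summands have disjoint supports, so they are orthogonal. For a leaf, let $\mathcal F_S=\{0\}$. Taking $Q_S$-orthogonal complements in $\mathcal T_S$, define
$$
\mathcal G_S=\mathcal F_S^\perp,\qquad\mathcal H_S=\mathcal E_S^\perp,\qquad\mathcal D_S=\mathcal G_S\cap\mathcal E_S .
$$

*Decomposition.* Since $Q_S$ is positive definite on $\mathcal E_S\supseteq\mathcal F_S$,
$$\mathcal T_S=\mathcal G_S\oplus\mathcal F_S=\mathcal H_S\oplus\mathcal E_S,\qquad\mathcal E_S=\mathcal D_S\oplus\mathcal F_S .$$
Counting constraints gives $\dim\mathcal G_S\le3d$, $\dim\mathcal H_S\le2d$ and $\dim\mathcal D_S\le d$. These bounds also hold at a leaf $\{r\}$, where $\dim\mathcal T_S=2d$ and $\mathcal D_S\cong\ker G_r$.

Let $S_0=(u,s]$ be the root, and identify $\mathbb R^{Ld}$ with $\{h\in\mathcal T_{S_0}:x_u=0\}$. The orthogonal complement of $\mathcal E_{S_0}$ in this space is $\mathcal D_*=\{h\in\mathcal H_{S_0}:x_u=0\}$, which has dimension at most $d$. Applying $\mathcal E_S=\mathcal D_S\oplus\mathcal E_{S'}\oplus\mathcal E_{S''}$ down the tree gives the orthogonal decomposition
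$$\mathbb R^{Ld}=\mathcal D_*\oplus\bigoplus_S\mathcal D_S .$$
Each depth of the tree contributes at most $L$ to the total segment length, and so does $\mathcal D_*$.

*Computation.* We work from the leaves upward. A trajectory lies in $\mathcal G_S$ exactly when its restrictions lie in $\mathcal H_{S'}$ and $\mathcal H_{S''}$. Given bases of these two spaces, we obtain $\mathcal G_S$ by imposing the $d$ equations that match them at time $e$. We then obtain
$$\mathcal D_S=\{h\in\mathcal G_S:x_a=x_b=0\},\qquad\mathcal H_S=\{h\in\mathcal G_S:Q_S(h,\mathcal D_S)=0\}.$$
These are linear systems of size $O(d)$. Forming the Gram matrix, orthonormalizing $\mathcal D_S$ and writing out the new basis trajectories take $O(|S|d^3)$ operations. The space $\mathcal D_*$ is obtained from $\mathcal H_{S_0}$ in the same way. Summing over the tree proves the claim. ∎

### C.2 Convergence Analysis

**Proof of Theorem 2.** We prove accuracy $5\delta$; rescaling $\delta$ then gives the theorem. Let $z\in\mathbb R^n$, with $n=Ld$, be the coordinates of $w$ in the basis of Lemma 2. Let $m\le2L$ be the number of nonzero blocks. Write $U(z)=\Phi(w)$ and $\pi\propto e^{-U}$. Then $\mathbf I\preceq\nabla^2U\preceq\kappa\mathbf I$. Since $Q(w)\ge\|w\|^2$, we also have $\|\nabla U(0)\|\le\|\nabla\Phi(0)\|\le R$.

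*The exact Gibbs chain.* Let $z^0\sim\mu_0=\mathcal N(0,\mathbf I)$, and let $z^k\sim\mu_k$ be the exact random-scan Gibbs chain. We have
$$
\mathrm{KL}(\mu_0\|\pi)\overset{(i)}\le\tfrac12\mathbb E\|\nabla U(z^0)-z^0\|^2\overset{(ii)}\le R^2+\kappa^2n=:K,
$$
where $(i)$ is Proposition 1 and $(ii)$ uses $\|\nabla U(z)-z\|\le R+\kappa\|z\|$. Set $N=\lceil\kappa m\log(K/\delta^2)\rceil$. Proposition 2 and Pinsker's inequality give $\mathrm{TV}(\mu_N,\pi)\le\delta$.

For every $k$,
$$
\mathbb E\|\nabla U(z^k)\|^2\le2\,\mathbb E_\pi\|\nabla U\|^2+2\kappa^2W_2^2(\mu_k,\pi)\overset{(i)}\le2\kappa n+4\kappa^2K\le6\kappa^2K .
$$
Here $(i)$ uses $\mathbb E_\pi\|\nabla U\|^2=\mathbb E_\pi\Delta U\le\kappa n$, Proposition 1, and $\mathrm{KL}(\mu_k\|\pi)\le K$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\|\nabla U(z^k)\|\le R':=\kappa\sqrt{6KN/\delta}\qquad\text{for all }k<N. \tag{6}$$

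*One block update.* Let $F$ be the restriction of $U$ to the chosen block, and set $\tau=\delta/N$. A gradient step of size $1/\kappa$ multiplies $\|\nabla F\|$ by at most $1-1/\kappa$. We take $\lceil\kappa\log(R'/\tau)\rceil$ such steps from the current point. Under (6), they reach a point $\hat z$ with $\|\nabla F(\hat z)\|\le\tau$.

The function $F-\langle\nabla F(\hat z),\cdot\rangle$ has exact minimizer $\hat z$. By Proposition 1 and Pinsker's inequality, the law with this potential is within TV distance $\tau/2$ of the desired conditional law. Applying Proposition 3 to it therefore performs the update with error at most $2\tau$.

*Accuracy.* We stop and return an arbitrary path if some block is chosen more than $q=\lceil6N/m+\log_2(m/\delta)\rceil$ times. The number of visits to a block is binomial with mean $N/m$. Chernoff's bound shows that stopping has probability at most $m2^{-q}\le\delta$.

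Couple the implemented chain to the exact chain, using the same initial point and block choices and an optimal coupling at each update. The final TV error is at most
$$\underbrace{\delta}_{\text{mixing}}+\underbrace{\delta}_{\text{failure of (6)}}+\underbrace{2N\tau}_{\text{block updates}}+\underbrace{\delta}_{\text{stopping}}=5\delta .$$

*Cost.* We store the current noises and states explicitly. A block supported on $S$ affects only the terms of (1) with $r\in S$. One value and gradient query to $F$, up to an additive constant, therefore takes $2|S|$ evaluations and $O(|S|d^2)$ operations.

Each block is visited at most $q=\tilde O(\kappa)$ times, and each visit makes $\tilde O(\kappa\sqrt d)$ queries. By Lemma 2, the totals are $\tilde O(L\kappa^2\sqrt d)$ evaluations and $\tilde O(L\kappa^2d^{5/2}+Ld^3)$ operations. These bounds hold on every run, whether or not $\|\nabla\Phi(0)\|\le R$. ∎

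## D ANALYSIS OF THE ANCHOR FILTER

### D.1 Error Analysis for General Models

**Proof of Theorem 3.**

*Schedule and cost.* Consider a job $D=[a,a+2^j)$. Its parent begins at some $a^+\in\{a-2^j,a\}$, so its window has length
$$s_D-u_{D^+}\le(a-2^j)-(a^+-M2^{j+1})\le M2^{j+1}.$$
The job receives $4Mc$ units of work in each of $2^{j-1}$ rounds, which is enough. It therefore finishes before round $a-2^{j-1}$.

By the same statement at level $j+1$, the parent anchor is ready before round $a^+-2^j\le s_D$, when job $D$ starts. All observations needed by job $D$ have also arrived by then. At most one job per level is active in any round, and level $J$ has no jobs. The output step uses a window of length at most $2M+1$. The cost per round is thus at most $4Mc(J-1)+(2M+1)c\le4MJc$.

*Error decomposition.* Fix $t$. Let $u_j$ and $s_j$ be the anchor time and cutoff of the level-$j$ interval containing $t$, and put $u_0=s_0=t$. Then $0=u_J\le\dots\le u_1<u_0$.

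Given $Y_{1:t}$, the true states $X_{u_J},\dots,X_{u_0}$ form a Markov chain with kernels $K_j^t$, where
$$K_j^{s}(x,\cdot)=\mathrm{Law}(X_{u_j}\mid X_{u_{j+1}}=x,\,Y_{1:s}).$$
The anchors followed by $\hat X_t$ also form a Markov chain given $Y_{1:t}$. Call its kernels $\hat K_j$. Levels with $u_j=0$ are deterministic and identical in both chains, and we omit them below.

Couple the two chains optimally at each step until they first differ. Evaluating all kernels at the true state $X_{u_{j+1}}$, we obtain
$$
\begin{aligned}
\mathrm{err}_t&\le\sum_{j=0}^{J-1}\mathbb E\,\mathrm{TV}(K_j^t,\hat K_j)
\overset{(i)}\le J\delta+\sum_{j=1}^{J-1}\mathbb E\,\mathrm{TV}(K_j^t,K_j^{s_j})\\
&\overset{(ii)}\le J\delta+\sum_{j=1}^{J-1}\sqrt{\tfrac12I\big(X_{u_j};Y_{s_j+1:t}\mid X_{u_{j+1}},Y_{1:s_j}\big)}\\
&\overset{(iii)}\le J\delta+\sum_{j=1}^{J-1}\sqrt{\tfrac12\,\iota(u_j,s_j,t)} .
\end{aligned}\tag{7}
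$$
Step $(i)$ uses the triangle inequality and Definition 1, which applies because $(X_{u_{j+1}},Y)$ is drawn from the model. Step $(ii)$ uses Pinsker's and Jensen's inequalities, and $(iii)$ follows from (3).

*Staleness.* Let $\lambda_j=(M-1)2^j$. If $u_j>0$, then $s_j-u_j=\lambda_j$ and $t-s_j<2^{j+1}$. By (2) and monotonicity,
$$
\iota(u_j,s_j,t)\le\sum_{t-2^{j+1}<r\le t}\eta_r(\lambda_j). \tag{8}
$$
Each $r$ appears on the right for at most $2^{j+1}$ values of $t$. By Theorem 1(a), the average of the right side over $t\le T$ is at most
$$\frac{2^{j+1}H}{\lambda_j}=\frac{2H}{M-1}.$$
Averaging (7) over $t$ and applying Jensen's inequality proves the first error bound. In a stationary model, Theorem 1(b) bounds (8) by $2H/(M-1)$ for every $t$, which proves the second. ∎

### D.2 Error Analysis for Log-Concave Models

**Proof of Theorem 4.** We first verify Definition 1. Assumption 3 gives $\|x_r^0\|^2\le T\Lambda^4\|w\|^2$, and hence $\|\nabla^2\Phi\|\le2T^2\Lambda^5$. Let $\pi\propto e^{-\Phi}$. Since $\mathbb E_\pi\nabla\Phi=0$,
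$$\|\nabla\Phi(0)\|\le2T^2\Lambda^5\,\mathbb E_\pi\|w\| .$$
When $(X_u,Y)$ is drawn from the model, the average of $\pi$ is the prior law of $W_{u+1:s}$. Therefore
$$\mathbb E\|\nabla\Phi(0)\|\le2T^2\Lambda^5\sqrt{T\Lambda}\le2T^3\Lambda^6 .$$

Set $\delta=\epsilon/(2J)$, and run Algorithm 2 with accuracy $\delta/2$ and $R=4T^3\Lambda^6/\delta$. By Markov's inequality, the condition $\|\nabla\Phi(0)\|\le R$ fails with probability at most $\delta/2$.

To track both costs at once, charge one unit per arithmetic operation and $d^{5/2}$ units per evaluation. Theorem 2 then gives a $(\delta,c)$-smoother with $c=\tilde O(\kappa^2d^3)$.

By Theorem 1(c), our choice of $M$ satisfies $M-1\ge4J^2H/\epsilon^2$. Theorem 3 bounds the error by $\epsilon/2+\epsilon/2$, and the cost per round by $4MJc=\tilde O(\kappa^2d^4/\epsilon^2)$ units. Dividing by $d^{5/2}$ bounds the number of evaluations. ∎

**Proof of Theorem 5.** The value of $C_\sigma$ may change from line to line. A response with natural parameter $z$ contributes $\psi(z)-yz$ to $f_t$, where $\psi(z)$ is $\log(1+e^z)$ or $e^z$. In both cases,
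$$\tfrac14e^{-|z|}\le\psi''(z)\le e^{|z|}.$$
Under the model, each $z_{r,i}=\langle b_{r,i},X_r\rangle$ is a centered Gaussian variable with variance at most $\sigma^2$.

*Information.* The KL divergence between responses with parameters $z$ and $z+h$ is
$$\psi(z+h)-\psi(z)-h\psi'(z)\le h^2e^{|z|+|h|}.$$
Inequality (5) holds for any $\Gamma>0$, and we take $\Gamma=Tp\Lambda^4$. The perturbation of $X_v$ then shifts each $z_{r,i}$ by a centered Gaussian variable, independent of $z_{r,i}$, with variance at most $1/(Tp)$. Summing over at most $Tp$ responses bounds the last term of (5) by $C_\sigma$. Hence $H\le C_\sigma d\log(Tp\Lambda)$.

*Smoothing.* For $\rho>0$, let $\tilde\psi$ agree with $\psi$ on $[-\rho,\rho]$, and extend it as a $C^2$ function with constant second derivative on each side. Let $\tilde\Phi$ be (1) with $\psi$ replaced by $\tilde\psi$. It satisfies the curvature bounds used in Theorem 2, with
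$$\kappa=4e^{2\rho},\qquad B_t=\tfrac14e^{-\rho}\sum_ib_{t,i}b_{t,i}^\top .$$
The proof of that theorem does not require the likelihood to be normalized in $y$.

We have $|\psi'(z)-\tilde\psi'(z)|\le e^{|z|}\mathbf 1\{|z|>\rho\}$. Also $\|\nabla_wz_{r,i}\|\le\sigma$, because the square of this norm is the part of $\mathrm{Var}(z_{r,i})$ due to the noises in the window. For $\pi\propto e^{-\Phi}$ and $\tilde\pi\propto e^{-\tilde\Phi}$, it follows that
$$
\begin{aligned}
\mathbb E\,\mathrm{KL}(\pi\|\tilde\pi)&\overset{(i)}\le\tfrac12\,\mathbb E\,\mathbb E_\pi\|\nabla\Phi-\nabla\tilde\Phi\|^2\\
&\overset{(ii)}\le\tfrac12\sigma^2(Tp)^2\max_{r,i}\mathbb E\big[e^{2|z_{r,i}|}\mathbf 1\{|z_{r,i}|>\rho\}\big]\\
&\overset{(iii)}\le C_\sigma(Tp)^2e^{-\rho^2/(4\sigma^2)} .
\end{aligned}
$$
Step $(i)$ is Proposition 1 for $\tilde\pi$. Step $(ii)$ uses that averaging the true posterior over $(X_u,Y)$ recovers the law of the model. Step $(iii)$ uses Cauchy–Schwarz and the Gaussian tail bound. Thus $\rho=C_\sigma\sqrt{\log(Tp/\delta)}$ gives $\mathbb E\,\mathrm{TV}(\pi,\tilde\pi)\le\delta/3$.

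At $w=0$, each linear predictor depends only on $X_u$ and is again centered Gaussian with variance at most $\sigma^2$. Since $|\tilde\psi'(z)|\le1+e^{|z|}$ and each response has mean at most $C_\sigma$, we get $\mathbb E\|\nabla\tilde\Phi(0)\|\le C_\sigma Tp$.

Run Algorithm 2 on $\tilde\Phi$ with accuracy $\delta/3$ and $R=3C_\sigma Tp/\delta$. By Markov's inequality and the triangle inequality, this is a smoother of accuracy $\delta$ for the true model. Apply Theorem 3 with $\delta=\epsilon/(2J)$ and with $M-1\ge4J^2H/\epsilon^2$, using the bound on $H$ above. The cost is that of Theorem 4 with $\kappa=4e^{2\rho}$, and the powers of $\log p$ are absorbed into the exponential factor. ∎

## E ANALYSIS OF WORST-CASE OBSERVATIONS

**Proof of Theorem 6.**

*The models.* Let the state be a static $\mathcal N(0,1)$ variable. That is, take $A_t=1$, $G_1=1$, $G_t=0$ for $t\ge2$, and standard Gaussian noises.

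Fix a smooth function $\varphi$ supported in $(-1/2,1/2)$, with $|\varphi''|\le1/2$ and $\varphi(z)=\alpha z$ on $[-1/4,1/4]$ for some $\alpha>0$. For an array of signs $\xi=(\xi_{s,k})_{s\le T,\,k\in\mathbb Z}$, define a location model by
$$
f_s(x)=\tfrac12(x-y_s)^2+\sum_{k\in\mathbb Z}\xi_{s,k}\,\varphi(x-y_s-k),
$$
up to the normalizing constant, which evaluations omit. Assumptions 1–3 hold with $B_s=1/2$ and $\kappa=\Lambda=3$. An evaluation depends on at most one sign, and we reveal that sign to the algorithm. We take $y_s=2s$ and draw the signs independently and uniformly.

*The posterior.* Let $\pi_t$ be the posterior in round $t$, and let $\Xi_t=\sum_{s\le t}\xi_{s,\,t-2s}$. Different values of $t$ involve disjoint sets of signs. For $|x-t|\le1/4$, the posterior potential equals, up to a constant,
$$\tfrac12(t+1)(x-t)^2+\alpha\,\Xi_t\,(x-t).$$
Its second derivative is at least $(t+1)/2$ everywhere.

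Put $\zeta=\sqrt{t+1}\,(x-t)$ and $\beta_t=\alpha\Xi_t/\sqrt{t+1}$. The potential of $\zeta$ equals $\zeta^2/2+\beta_t\zeta$ on $|\zeta|\le\sqrt{t+1}/4$, and is at least $\zeta^2/4+\beta_t\zeta$ everywhere. By dominated convergence, the law of $\zeta$ tends to $\mathcal N(-\beta,1)$ along any sequence with $\beta_t\to\beta$.

The variables $\Xi_t/\sqrt t$ have unit second moment and converge in law to a standard Gaussian $Z$. Writing $F_{\mathcal N}$ for its distribution function, we obtain
$$
\frac1{\sqrt t}\,\mathbb E\Big[\Xi_t\int\mathrm{sign}(t-x)\,\pi_t(dx)\Big]\longrightarrow\mathbb E\big[Z\,(2F_{\mathcal N}(\alpha Z)-1)\big]=:2\gamma>0 . \tag{9}
$$

*The algorithm.* Let $q_t$ be the number of signs in $\Xi_t$ revealed during the whole run. Let $e_t$ be the TV error in round $t$, averaged over $\xi$.

Given the transcript and the algorithm's randomness, the conditional mean of $\Xi_t$ is the sum of its revealed signs. Each newly revealed sign is independent of the past, so this sum has second moment $\mathbb Eq_t$. For large $t$,
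$$
\sqrt{\mathbb Eq_t}\overset{(i)}\ge\mathbb E\big[\Xi_t\,\mathrm{sign}(t-\hat X_t)\big]\overset{(ii)}\ge\gamma\sqrt t-2\sqrt{t\,e_t}.
$$
Step $(i)$ conditions on the transcript and the algorithm's randomness, then applies Cauchy–Schwarz. For $(ii)$, replacing $\pi_t$ by the output law changes the integral in (9) by at most twice their TV distance. We then use Cauchy–Schwarz, $\mathbb E\,\Xi_t^2=t$ and $\mathrm{TV}^2\le\mathrm{TV}$.

Take $c_0=\gamma^2/64$. If $\frac1T\sum_te_t\le c_0$, then at most $T/4$ rounds have $e_t>\gamma^2/16$. At least $T/4$ rounds $t\ge T/2$ therefore satisfy $\mathbb Eq_t\ge\gamma^2t/4\ge\gamma^2T/8$. Since the sets of signs are disjoint, the expected number of evaluations is at least
$$\sum_t\mathbb Eq_t\ge\frac{\gamma^2T^2}{32}\ge c_0T^2 .$$
This is an average over $\xi$, so the bound holds for some fixed $\xi$. ∎
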